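# Best Achievable Linear Rates of Distributed ADMM on the Centralized and Ring Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iutzeler, Bianchi, Ciblat and Hachem expressed the linear rate $\alpha$ of the distributed ADMM through the Hessians of the $N$ agents at the minimizer. For equal scalar Hessians, the best step-size gives $\alpha=1/2$ on the centralized network and $\alpha\approx1-\pi/N$ on the ring. We determine how far these values can be lowered when the Hessians are arbitrary. On the centralized network, $\alpha\ge1/2-C(\log N)^6/N^2$ for all costs, step-sizes and dimensions, and this is sharp up to the logarithm. For scalar costs, the best rate is $1/2$ if $N$ is even and $1/2-(1+o(1))/(8N^2)$ if $N$ is odd. On a ring of any size, the infimum of the rate is $1/2$, and it is attained if $N$ is even. Finely tuned costs whose curvature ratio is polynomial in $N$ keep the ring's rate bounded away from one, and a ratio of order at least $N$ is necessary.**

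***Index Terms*— Distributed optimization, Alternating Direction Method of Multipliers, Convergence rate, Lower bounds.**

## I. Introduction

In distributed learning and estimation, $N$ agents holding private convex costs $f_n$ often have to solve
$$\inf_{x\in\mathbb R^K}\sum_{n=1}^Nf_n(x).\tag{1}$$
The Alternating Direction Method of Multipliers (ADMM) [3] does so by alternating local minimizations with averages over groups of agents. Iutzeler, Bianchi, Ciblat and Hachem [1], [2] showed that its linear rate $\alpha$ is a spectral radius, determined by the network, the step-size $\rho$ and the Hessians at the minimizer.

They optimized $\alpha$ on two networks, assuming that all agents have the same scalar Hessian. The optimum is $1/2$ on the centralized network [1, Cor. 1] and $1-\pi/N+o(1/N)$ on the ring [1, Cor. 2]. Unequal Hessians were examined numerically [1, Fig. 2].

In this paper, we ask whether these two values are limits of the algorithm or consequences of the equal Hessians. The answers for the two networks are opposite. On the centralized network, $1/2$ can be beaten, but only by $N^{-2+o(1)}$, even with non-commuting Hessians of arbitrary dimension. On the ring, suitable Hessians remove the dependence on $N$ altogether.

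In the literature, the value $1/2$ also appears as the best factor of the unrelaxed ADMM when the constraints are scaled to match the Hessians [4, Cor. 1]. Optimal rates on general graphs are known for averaging [5] and for a particular consensus objective [6]. In these settings the iteration splits into blocks of size two, which it does not do for general Hessians. The lower bounds of [7], [8] exhibit one slow instance in a class of functions, whereas ours hold for every instance. We know of no earlier version of the two corollaries of [1] for arbitrary Hessians.

Two ideas come from other fields. Our ring example starts from a discrete form of the damping proportional to $1/x$ with which Castro and Cox [9] obtained arbitrarily fast decay of a vibrating string (see also [10]). Our dimension-free bound integrates a perturbation determinant along rays, in the spirit of Matsaev's estimates for Volterra operators [11].

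Section II recalls the algorithm and its rate. The results are stated in Section III and proved in Sections IV and V. Section VI gives examples.

## II. Algorithm and Assumptions

### A. Assumptions about the costs

**Assumption 1** *Each $f_n$ is proper, lower semi-continuous and convex. Problem (1) has a minimizer $x_\star$ at which every $f_n$ is twice differentiable, and the matrices $H_n=\nabla^2f_n(x_\star)$ satisfy $\sum_nH_n>0$.*

An *instance* is a family of such costs together with a step-size $\rho>0$. Quadratic costs realize every family $H_n\ge0$ with $\sum_nH_n>0$. The *curvature ratio* is at most $\kappa$ if $\mu I\le H_n\le\kappa\mu I$ for some $\mu>0$ and all $n$. The letter $C$ denotes absolute constants.

### B. The distributed ADMM and its rate

A network is a family of subsets $A_1,\dots,A_L$ of agents. The *centralized network* has the single subset $\{1,\dots,N\}$, with $N\ge2$. The *ring* has the $N\ge3$ subsets $\{n,n+1\}$, with indices modulo $N$.

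For $x=(x(1),\dots,x(N))$, put $f(x)=\sum_nf_n(x(n))$ and $Mx=((x(n))_{n\in A_\ell})_{\ell\le L}$. Let $P$ be the orthogonal projector that averages within each subset. The algorithm is
$$\begin{aligned}x_{k+1}&=\operatorname*{argmin}_x\ f(x)+\langle\lambda_k,Mx\rangle+\tfrac\rho2\|Mx-z_k\|^2,\\ z_{k+1}&=P(Mx_{k+1}+\lambda_k/\rho),\\ \lambda_{k+1}&=\lambda_k+\rho(Mx_{k+1}-z_{k+1}).\end{aligned}$$
With $H=\operatorname{diag}(H_1,\dots,H_N)$, define
$$Q=\rho M(H+\rho M^*M)^{-1}M^*,\qquad R=(I-P-Q)(I-2P).$$
The matrix $R$ is the identity on $\ker(P+Q)$ and preserves its orthogonal complement.

**Theorem 1 ([1, Thm. 2])** *The spectral radius $\alpha$ of $R$ on $\ker(P+Q)^\perp$ is less than one. For every initial value,*
$$\limsup_{k\to\infty}\|x_k-\mathbf 1_N\otimes x_\star\|^{1/k}\le\alpha.$$

For quadratic costs, equality holds for almost every initial value, so lower bounds on $\alpha$ apply to the iterates themselves. Indeed, the primal error is an invertible image of $M^*(I-2P)R^k$ applied to the initial error [1, Eq. (11)]. An eigenvector $w$ of $R$ with $M^*(I-2P)w=0$ satisfies $Rw=(I-P)w$, so its eigenvalue is $0$ or $1$. Every other eigenvalue is therefore visible in the primal error.

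Set $\Sigma=2P-I$ and $U=(2Q-I)\Sigma$. Then $\|U\|\le1$ and $R=(I+U)/2$, whence
$$\alpha=\max\big\{|1+s|/2:\ s\text{ is an eigenvalue of }U,\ s\ne1\big\}.\tag{2}$$

## III. Main Results

Let $\alpha_{\rm c}(N,K)$ be the infimum of $\alpha$ over all instances of dimension $K$ on the centralized network.

**Theorem 2 (Centralized network)**

i) *For all $N\ge2$ and $K\ge1$,*
$$\alpha_{\rm c}(N,K)\ge\frac12-C\,\frac{(\log N)^6}{N^2}.$$

ii) *Let $N\ge3$. If $N$ is odd or $K$ is even, then*
$$\alpha_{\rm c}(N,K)\le\frac12-\frac12\Big(1-\sqrt{1-1/N}\Big)^2\le\frac12-\frac1{8N^2}.$$

iii) *If $N=2$, or if $K=1$ and $N$ is even, then $\alpha_{\rm c}(N,K)=1/2$.*

iv) *As $N\to\infty$ through odd values, $\alpha_{\rm c}(N,1)=\frac12-\frac{1+o(1)}{8N^2}$. For each fixed $K\ge2$, one has $\frac12-\alpha_{\rm c}(N,K)=\Theta(N^{-2})$ as $N\to\infty$.*

v) $\min_N\alpha_{\rm c}(N,1)=\alpha_{\rm c}(3,1)=\sqrt6-2$.

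**Theorem 3 (Ring network)** *Let $N\ge3$ and $K\ge1$.*

i) *The infimum of $\alpha$ over all instances is $1/2$.*

ii) *There is a quadratic instance with curvature ratio at most $CN^{26}$ such that $\alpha=1/2$ if $N$ is even, and $\alpha<\sqrt3/2$ if $N$ is odd.*

iii) *If $K=1$ and $N\ge5$ is odd, then every instance has $\alpha>1/2$.*

iv) *Every instance with curvature ratio at most $\kappa$ has $\alpha\ge(1+2\pi\kappa/N)^{-1}$.*

The exponents $6$ and $26$ have not been optimized.

## IV. Proof of Theorem 2

### A. The characteristic polynomial

Here $M=I$ and $Q>0$, so $1$ is not an eigenvalue of $U$. We have $U=D\Sigma$, where $D$ is block diagonal with blocks
$$D_n=(\rho I-H_n)(\rho I+H_n)^{-1}.$$
Conversely, every symmetric $D_n$ with spectrum in $(-1,1]$ comes from some $H_n\ge0$. The matrix $\Sigma$ has $K$ eigenvalues equal to $1$, and the others equal $-1$.

List the eigenvalues of all the blocks as $d_1,\dots,d_{NK}$, with eigenvectors $e_j\in\mathbb R^K$ that are orthonormal within each block. Thus $\sum_je_je_j^*=NI$. Put
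$$u(s,d)=\frac{s-d}{s+d},\qquad W(s)=\frac1N\sum_ju(s,d_j)\,e_je_j^*.$$
Since $sI-U=sI+D-2DP$, Sylvester's determinant identity gives
$$\det(sI-U)=\det W(s)\prod_j(s+d_j).\tag{3}$$
For $K=1$, with $p(s)=\prod_j(s+d_j)$, this reads
$$\det(sI-U)=\tfrac2Nsp'(s)-p(s).\tag{4}$$

Whenever $\alpha<1/2$, we write $a=1-2\alpha\in(0,1]$. By (2), all eigenvalues of $U$ then have real part at most $-a$.

*Proof of iii).* The choice $H_n=\rho I$ gives $U=0$ and $\alpha=1/2$. If $\alpha<1/2$, all roots of the real monic polynomial $\det(sI-U)$ have negative real part, so all its coefficients are positive. For $N=2$ this is impossible because $\operatorname{tr}U=(2/N-1)\operatorname{tr}D=0$. For $K=1$ and $N$ even, it is impossible because the coefficient of $s^{N/2}$ in (4) vanishes. ∎

**Lemma 1** *If $\alpha<1/2$, then no $d_j$ is zero, exactly $K$ of them are negative, and at most $2K$ are smaller than $a$.*

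*Proof.* The symmetric matrix $s\Sigma-D=(sI-U)\Sigma$ is invertible for real $s>-a$. It has $K$ positive eigenvalues for large $s$, hence for all $s>-a$. Taking $s=0$ gives the first two claims. For $0<b<a$, the matrix $bI-D=(-b\Sigma-D)+2bP$ has at most $2K$ positive eigenvalues, since $P$ has rank $K$. Let $b\uparrow a$. ∎

We also note that if $D$ is replaced by a positive definite matrix $D'$, then $D'\Sigma$ is similar to $D'^{1/2}\Sigma D'^{1/2}$. Its eigenvalues are thus real and nonzero, and exactly $K$ are positive.

### B. Instances with rate below one half

Let $0<d<1$ and let $E_1,\dots,E_{N-1}$ be orthogonal projectors with $\sum_nE_n=mI$. Choose
$$D_n=I-(1-d^2)E_n\quad(n<N),\qquad D_N=-dI.\tag{5}$$
Then $H_N>0$, so Assumption 1 holds. Moreover,
$$NW(s)=\big[u(s,-d)+m\,u(s,d^2)+(N-1-m)\,u(s,1)\big]I=\frac{q(s)\,I}{(s-d)(s+d^2)(s+1)},$$
where $q$ is a cubic. The factor $(s-d)^K$ cancels in (3). The eigenvalues of $U$ are therefore the roots of $q$ and possibly $-d^2$ and $-1$. When $m=(N-1)/2$,
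$$q(s)=(s+d)\big[Ns^2+\big((1+d)^2-2Nd\big)s+Nd^2\big].\tag{6}$$

*Proof of ii).* We first realize $m=(N-1)/2$. If $N$ is odd, take half of the $E_n$ equal to $I$ and the rest equal to $0$. If $K=2$, let $E_n$ project on the line of angle $\pi n/(N-1)$. Direct sums cover all even $K$.

Choose $d=1-\sqrt{1-1/N}$, so that $1/(2N)\le d<1/5$. Then $(1+d)^2<4Nd$, and the bracket in (6) has two non-real roots $s,\bar s$. Evaluating it at $-1$ gives
$$|1+s|^2=(1-1/N)(1+d)^2=(1-d^2)^2.$$
The other possible eigenvalues $-d,-d^2,-1$ lie within distance $1-d^2$ of $-1$. Hence $\alpha=(1-d^2)/2$. ∎

For iv), we also need odd $K\ge3$ with $N$ even and large. In dimension three, let four of the $E_n$ project on the diagonals of a cube; their sum is $\frac43I$. Take $N/2-2$ others equal to $I$ and the rest equal to $0$. Then $m=N/2-2/3$, and with $d=1/(3N)$,
$$N^2q(x/N)\longrightarrow x^3+\tfrac13x^2+\tfrac13x+\tfrac1{27}.$$
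The roots of the limit have negative real parts, since $\frac13\cdot\frac13>\frac1{27}$. The roots of $q$ thus satisfy $|1+s|=1-\Theta(1/N)<1-d^2$ for large $N$. Adding planar blocks and using ii) in the other cases, we obtain
$$\alpha_{\rm c}(N,K)\le\frac12-\frac1{18N^2}\quad\text{for all }K\ge2\text{ and all large }N.\tag{7}$$

### C. Lower bound in fixed dimension

**Lemma 2** *If $\alpha<1/2$ and $N>4K$, then $\displaystyle\frac{4a}{(1+a)^2}\le\frac{K^2}{N(N-4K)}$.*

*Proof.* Let $\widehat W$ be obtained from $W$ by replacing each $d_j$ with $|d_j|$. In the right half-plane, (3) shows that $\det W$ has $K$ poles and no zero, while $\det\widehat W$ has $K$ zeros and no pole. Every convex combination of $W$ and $\widehat W$ has no pole on the imaginary axis, equals $-I$ at $0$, and equals $I$ at infinity. By the argument principle, one of these combinations is singular at some point $i\omega$. By conjugation we may assume $\omega>0$.

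Take a unit vector $v$ in its kernel and put $w_j=|e_j^*v|^2\le1$. Then $\sum_jw_j=N$ and $\sum_jw_ju_j=0$, where $|u_j|\le1$ for all $j$ and
$$u_j=\frac{\omega^2-d_j^2+2i\omega d_j}{\omega^2+d_j^2}\quad\text{if }d_j>0.$$
Set $Z=\sum_{d_j\ge a}w_j$ and $X+iY=\sum_{d_j\ge a}w_ju_j$. Lemma 1 gives $Z\ge N-2K$. The relation $\sum_jw_ju_j=0$ gives $|X|\le N-Z$. It also gives $Y\le K$, because only the $K$ terms with $d_j<0$ can have negative imaginary part.

For $d_j\in[a,1]$ we have $(1+a)d_j\ge d_j^2+a$. Multiplying by $2\omega w_j/(\omega^2+d_j^2)$ and summing,
$$(1+a)K\ge\omega(Z-X)+\frac a\omega(Z+X)\ge2\sqrt{a(Z^2-X^2)}.$$
Finally, $Z^2-X^2\ge N(2Z-N)\ge N(N-4K)$. ∎

*Proof of iv).* For fixed $K$, Lemma 2 gives $a\le(1+o(1))K^2/(4N^2)$, uniformly over instances. Since $1/2-\alpha=a/2$, the claims follow from ii) and (7). ∎

*Proof of v).* Let $K=1$, $N=3$ and $\alpha<1/2$. Write
$$\det(sI-U)=s^3+c_1s^2+c_2s+c_3=(s+x)(s^2+ys+w),$$
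where $a\le x\le1$, $y\ge2a$ and $w\ge a^2$. By (4), $p(s)=s^3+3c_1s^2-3c_2s-c_3$. As $p(-1)=\prod_j(d_j-1)\le0$,
$$1\ge3c_1+3c_2-c_3=3(x+y+xy)+(3-x)w\ge9a+9a^2-a^3.$$
Thus $(1+a)(a^2-10a+1)\ge0$. This means $a\le5-2\sqrt6$, that is, $\alpha\ge\sqrt6-2$.

Equality holds for (5) with $m=1$ and $d=5-2\sqrt6$, since (3) and (6) then give $\det(sI-U)=(s+d)^3$. For $N\ge5$, Lemma 2 gives $a\le9-4\sqrt5<5-2\sqrt6$. Even $N$ is covered by iii). ∎

### D. Lower bound in arbitrary dimension

Lemma 2 is void when $K\ge N/4$. For i), we treat the $d_j<a$ as a perturbation of small trace norm, using the following inequality.

**Lemma 3** *Let $F(s)=\prod_{j=1}^J(s-\xi_j)/(s-p_j)$. Assume that the $p_j$ are real, and that the $\xi_j$ have negative real parts and form a multiset closed under conjugation. For $0<\varepsilon\le1/2$, put*
$$\nu=1+\varepsilon,\qquad\beta=\pi\varepsilon/3,\qquad\eta=\beta/\nu,\qquad c=\textstyle\sum_j(p_j-\xi_j),$$
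$$\mathcal I(\theta)=\int_0^\infty\Big(\log|F(re^{i\theta})|-\frac{c\cos\theta}r\Big)r^\varepsilon\,dr.$$
*Then*
$$\cos(2\beta)\,\mathcal I(\eta)+\cos(\beta)\,\mathcal I(\pi-\eta)\ge\frac\pi\nu\sin\beta\sum_{p_j>0}p_j^\nu.$$

*Proof.* We use the classical Mellin transform of the Weierstrass factor of genus one. For $w=|w|e^{i\phi}$ with $0\le\phi\le2\pi$, and $1<\nu<2$,
$$\int_0^\infty\Big(\log\Big|1-\frac wr\Big|+\frac{\operatorname{Re}w}r\Big)r^{\nu-1}dr=\frac{\pi|w|^\nu\cos(\nu(\pi-\phi))}{\nu\sin\pi\nu}.$$
Apply it to $w=\xi_je^{-i\theta}$ and $w=p_je^{-i\theta}$, and average over conjugates. Since $\pi\nu=\pi+3\beta$,
$$\mathcal I(\theta)=\frac\pi{\nu\sin3\beta}\sum_j\Big(|p_j|^\nu k_\theta(|\arg p_j|)-|\xi_j|^\nu k_\theta(|\arg\xi_j|)\Big),$$
where $k_\theta(\psi)=\cos(\nu\min(\theta,\psi))\cos(\nu(\pi-\max(\theta,\psi)))$.

Let $k=\cos(2\beta)k_\eta+\cos(\beta)k_{\pi-\eta}$. Direct computation gives $k(0)=\sin\beta\sin3\beta$ and
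$$k(\psi)=\begin{cases}-\cos\beta\,\sin3\beta\,\sin(\nu\psi-2\beta),&\pi/2\le\psi\le\pi-\eta,\\0,&\pi-\eta\le\psi\le\pi.\end{cases}$$
In particular $k\le0$ on $[\pi/2,\pi]$. The $\xi_j$ therefore contribute nonnegative terms, the $p_j\le0$ contribute nothing, and the $p_j>0$ give the stated sum. ∎

*Proof of i).* Assume $\alpha<1/2$. Define $\widetilde D,\widetilde U,\widetilde W$ by replacing each $d_j$ with $\tilde d_j=\max(d_j,a)$, and set
$$F(s)=\frac{\det W(s)}{\det\widetilde W(s)}=\frac{\det(sI-U)\prod_j(s+\tilde d_j)}{\det(sI-\widetilde U)\prod_j(s+d_j)},\qquad\Lambda=Ka+\sum_{d_j<0}|d_j|.$$
This $F$ satisfies the hypotheses of Lemma 3, and all its zeros and poles lie in the closed unit disk. By Lemma 1, $\sum_j(\tilde d_j-d_j)\le2\Lambda$.

▷ *Step 1: the positive poles.* There are $2K$ of them. They are the numbers $|d_j|$ with $d_j<0$ and the $K$ positive eigenvalues of $\widetilde U$. The latter are at least $a$, because $\|\widetilde U^{-1}\|\le1/a$. The positive poles thus sum to at least $\Lambda$, and by convexity
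$$\sum_{p_j>0}p_j^\nu\ge2K\Big(\frac\Lambda{2K}\Big)^\nu\ge\Lambda\,(a/2)^\varepsilon.\tag{8}$$

▷ *Step 2: a bound along rays.* Let $s=re^{i\theta}$ with $\sigma=\sin\theta>0$. For $d\in[a,1]$, partial fractions give
$$\frac{(s+a)(s+1)}s\,u(s,d)=s+(1+a-2d)-\frac as-\frac{2(d-a)(1-d)}{s+d}.$$
The imaginary part is at least $\sigma(r+a/r)$. The same then holds throughout the numerical range of $s^{-1}(s+a)(s+1)\widetilde W(s)$, so
$$\|\widetilde W(s)^{-1}\|\le\frac{|s+a|\,|s+1|}{\sigma(r^2+a)}.$$
Next,
$$u(s,d)-u(s,a)=\frac{2s(a-d)}{(s+d)(s+a)},\tag{9}$$
and $|s+d|\ge r\sigma$ for real $d$. In trace norm, this gives $\|W-\widetilde W\|_1\le4\Lambda/(N\sigma|s+a|)$. Applying $\log|\det(I+X)|\le\|X\|_1$ to $X=\widetilde W^{-1}(W-\widetilde W)$, we get
$$\log|F(re^{i\theta})|\le\frac{4\Lambda(1+r)}{N\sigma^2(r^2+a)}.\tag{10}$$

▷ *Step 3: a bound near infinity.* Let $W_t=\widetilde W+t(W-\widetilde W)$ for $t\in[0,1]$. For $|s|\ge4$ we have $\|W_t-I\|\le2/3$, and the branch of $\log F$ vanishing at infinity is
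$$\log F=\int_0^1\operatorname{tr}\big[W_t^{-1}(W-\widetilde W)\big]dt=\frac cs+O(s^{-2}).$$
By (9), $|\log F|\le6\Lambda/N$ on $|s|=4$. Cauchy's estimate and the maximum principle yield
$$|c|\le\frac{24\Lambda}N,\qquad\Big|\log F(s)-\frac cs\Big|\le\frac{192\Lambda}{N|s|^2}\quad(|s|\ge4).\tag{11}$$

▷ *Step 4: conclusion.* For $\theta\in\{\eta,\pi-\eta\}$ we have $\sigma\ge\varepsilon/3$. Splitting the integral at $r=4$ and using (10) and (11),
$$\mathcal I(\theta)\le\frac{C\Lambda}N\Big(\frac1{\varepsilon^2}\int_0^\infty\frac{r^\varepsilon dr}{r^2+a}+\int_0^4r^{\varepsilon-1}dr+\int_4^\infty r^{\varepsilon-2}dr\Big)\le\frac{C\Lambda\,a^{(\varepsilon-1)/2}}{N\varepsilon^2}.$$
Combine this with Lemma 3 and (8). The factor $\Lambda$, which carries all the dependence on $K$, cancels:
$$a^{(1+\varepsilon)/2}\le\frac C{N\varepsilon^3}.$$
Take $\varepsilon=1/(3\log N)$. If $a\le N^{-2}$ there is nothing to prove. Otherwise $a^{\varepsilon/2}\ge e^{-1/3}$, and so $a\le C(\log N)^6/N^2$. ∎

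## V. Proof of Theorem 3

### A. The characteristic polynomial

Let $G=H/(2\rho)$, and let $\mathsf A$ be the adjacency matrix of the ring tensored with $I_K$. Then $M^*M=2I$, $M^*\Sigma M=\mathsf A$ and $2Q=M(I+G)^{-1}M^*$. We also have
$$\det(sI+\Sigma)=(s^2-1)^{NK},\qquad\Sigma(sI+\Sigma)^{-1}=\frac{s\Sigma-I}{s^2-1}.$$
Sylvester's identity then gives $\det(I+G)\det(sI-U)=\chi(s)$, where
$$\chi(s)=\det B(s),\qquad B(s)=(I+G)s^2-\mathsf As+(I-G).$$
The spans of $P$ and $M$ each have dimension $NK$ in $\mathbb R^{2NK}$, and they meet in the $K$-dimensional consensus space. Hence $\dim\ker(P+Q)=K$, and the root $s=1$ of $\chi$ has multiplicity exactly $K$.

For $K=1$, write $G=\operatorname{diag}(g_1,\dots,g_N)$ and $t=s^2$. Let $\Delta_{i,j}$ be the principal minor of $B$ on $\{i,\dots,j\}\subset\{1,\dots,N-1\}$. It is a polynomial in $t$, because
$$\Delta_{i,j}=\big((1+g_j)t+1-g_j\big)\Delta_{i,j-1}-t\Delta_{i,j-2},\tag{12}$$
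with $\Delta_{i,i-1}=1$ and $\Delta_{i,i-2}=0$. Expanding the determinant at agent $N$ gives
$$\chi=g_N(t-1)\Delta_{1,N-1}+\Omega-2s^N,\tag{13}$$
where $\Omega=(t+1)\Delta_{1,N-1}-t\Delta_{2,N-1}-t\Delta_{1,N-2}$. Since $\chi(1)=0$, we have $\Omega=2$ at $t=1$.

### B. Lower bounds

*The bound $\alpha\ge1/2$.* Suppose $\alpha<1/2$. Each of the $(2N-1)K$ roots $s\ne1$ satisfies $|1+s|<1$, so $s\ne0$ and $\operatorname{Re}(1/s)<-1/2$. The sum of the reciprocals of all roots thus has real part less than $K-(2N-1)K/2<0$. But this sum equals
$$-\chi'(0)/\chi(0)=\operatorname{tr}\big((I-G)^{-1}\mathsf A\big)=0,$$
since $\mathsf A$ has zero diagonal blocks. This is a contradiction.

*Proof of iii).* Suppose $\alpha=1/2$. Write $\chi$ as a constant times $(s-1)s^kh(s)$, where $h(s)=s^m+h_1s^{m-1}+\cdots$ and $h(0)\ne0$. By (13), the only term of odd degree in $\chi$ is $-2s^N$. Hence $k\le N$ and $m\ge4$. The coefficients of $s^{2N-1}$ and $s^{2N-3}$ in $\chi$ vanish, so $h_1=1$ and $h_3=h_2$.

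The roots of $h$ are nonzero and satisfy $|1+s|\le1$, so they have negative real parts. The Routh–Hurwitz criterion then requires $h_1h_2>h_3$, a contradiction. ∎

*Proof of iv).* Let $gI\le G\le\kappa gI$ with $g>0$, and write
$$B(s)=(1+s^2)I-s\mathsf A-(1-s^2)G.$$
The matrix $B(1)$ is positive semidefinite, and its kernel is the consensus space. For $s<1$ close to $1$, $B(s)$ is negative definite on that space, so it has exactly $K$ negative eigenvalues.

For $\tau>0$, put $s_\tau=(1-\tau)/(1+\tau)$. If $B(s_\tau)$ does not have exactly $K$ negative eigenvalues, then $\chi$ has a root in $[s_\tau,1)$, and $\alpha\ge1/(1+\tau)$. There are two cases.

- Suppose $g\le\sin(2\pi/N)$, and let $\tau=\kappa g$. If $\tau\ge1$, the claim follows from $\alpha\ge1/2$. Otherwise $B(s_\tau)\ge s_\tau(2I-\mathsf A)\ge0$.
- Suppose $g>\sin(2\pi/N)$, and let $\tau=\tan(\pi/N)$ and $s=s_\tau$. On the $3K$-dimensional spectral subspace where $\mathsf A\ge2\cos(2\pi/N)$,
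$$B(s)<\Big((1-s)\cos\frac\pi N-(1+s)\sin\frac\pi N\Big)^2I=0.$$

In both cases $\tau\le2\pi\kappa/N$, which proves the claim. ∎

### C. Harmonic curvatures

For the constructions it suffices to treat $K=1$ and tensor with $I_K$. Let $g^0_n=1/n$ for $n<N$. Induction in (12) gives
$$\Delta_{1,n}=(n+1)t^n\quad\text{at }g=g^0.\tag{14}$$
By (13), $\chi/g_N\to N(s^2-1)s^{2N-2}$ as $g_N\to\infty$. The limit has the same degree as $\chi$. Apart from the simple root $1$, all roots therefore tend to $0$ or $-1$, and $\alpha\to1/2$. This completes the proof of i). ∎

### D. Correction for a finite curvature

To prove ii), we keep $g_N=\gamma$ finite and adjust $g=(g_1,\dots,g_{N-1})$ to cancel the low-order coefficients of $\chi$.

The adjustable part of (13) is even in $s$, so we introduce an even substitute $\varphi$ for $s^N$. If $N$ is even, let $\varphi(s)=s^N$. If $N=2m+1$, we use the maximally flat polynomial of filter design [12]:
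$$\varphi(s)=s^Nx\sum_{k=0}^m\binom{2k}k\Big(\frac y4\Big)^k,\qquad x=\frac{s+s^{-1}}2,\quad y=1-x^2.$$
The sum is a truncation of the series of $(1-y)^{-1/2}$. In both cases $\varphi$ is an even polynomial of degree at most $2N$, with $\varphi(1)=1$ and $|\varphi|\le1$ on the unit circle.

It follows that $V=(\Omega-2\varphi)/(t-1)$ is a polynomial in $t$ of degree at most $N-1$, and
$$\chi=(t-1)(\gamma\Delta_{1,N-1}+V)+2(\varphi-s^N).\tag{15}$$
Let $\Phi(g)$ and $\Psi(g)$ be the vectors of coefficients of $1,t,\dots,t^{N-2}$ in $\Delta_{1,N-1}$ and $V$, respectively. By (14), $\Phi(g^0)=0$. We shall solve $\Phi(g)+\Psi(g)/\gamma=0$. All norms below are maximum norms or the induced operator norms.

▷ *Step 1: size of $\Phi$ and $\Psi$.* Let $g$ be complex with $\|g-g^0\|\le1/N$, and let $|s|=1$. Put $v_n=s^{1-n}\Delta_{1,n-1}$. Variation of constants in (12) gives
$$v_n=\frac{s^n-s^{-n}}{s-s^{-1}}+\sum_{k=1}^{n-1}(s^{n-k}-s^{k-n})\,g_kv_k.$$
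By the discrete Gronwall inequality, $|v_n|\le N\exp(2\sum_k|g_k|)\le CN^3$. The same argument bounds every $\Delta_{i,j}$.

The coefficients of a polynomial are bounded by its maximum on the unit circle, and division by $t-1$ takes partial sums of coefficients. Hence $\|\Phi\|\le CN^3$ and $\|\Psi\|\le CN^4$. For $\|g-g^0\|\le1/(2N)$, Cauchy's estimates bound the second derivative of $\Phi$ and the first derivative of $\Psi$ by $CN^5$.

▷ *Step 2: the Jacobian $\mathcal J$ of $\Phi$ at $g^0$.* Put $c_k=1/(k(k+1))$. Insert (14) into the splitting formula
$$\Delta_{1,N-1}=\Delta_{1,n}\Delta_{n+1,N-1}-t\Delta_{1,n-1}\Delta_{n+2,N-1}.$$
Dividing by $n(n+1)t^n$ and telescoping, we find
$$\Delta_{n+1,N-1}=Nn\sum_{k=n}^{N-1}c_kt^{N-1-k}.$$
Now $\partial\Delta_{1,N-1}/\partial g_n=(t-1)\,nt^{n-1}\Delta_{n+1,N-1}$. Modulo $t^{N-1}$, the sum in this product can be extended down to $k=1$. Thus $\mathcal Jh$ is the coefficient vector of
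$$-Nc_{N-1}\,b(t)\sum_{n=1}^{N-1}n^2h_nt^{n-1}\pmod{t^{N-1}},$$
where
$$b(t)=1+\sum_{j=1}^{N-2}b_jt^j,\qquad b_j=\frac{c_{N-1-j}-c_{N-j}}{c_{N-1}}\ge0.$$
In particular $\mathcal J$ is triangular and invertible.

Let $\varrho=N^{-6/N}$. For $j\le N/2$ we have $b_j\le C/N$, so these terms contribute $O(1/\log N)$ to $\sum_jb_j\varrho^j$. The other terms contribute at most $N^{-3}c_1/c_{N-1}\le1/N$. For large $N$, it follows that $|b|\ge1/2$ on $|t|\le\varrho$. The first $N-1$ Taylor coefficients of $1/b$ are then at most $2N^6$ in modulus. Enlarging the constant to cover small $N$, we get $\|\mathcal J^{-1}\|\le CN^8$.

▷ *Step 3: solving the equations.* On the real ball $\|g-g^0\|\le\delta\le1/(2N)$, the map
$$g\longmapsto g-\mathcal J^{-1}\big(\Phi(g)+\Psi(g)/\gamma\big)$$
has Lipschitz constant at most $CN^{13}(\delta+1/\gamma)$. It moves $g^0$ by at most $CN^{12}/\gamma$.

Take $\delta=\delta_0N^{-13}$ and $\gamma=\gamma_0N^{25}$, with $\delta_0$ a small absolute constant and then $\gamma_0$ a large one. The map is then a contraction of the ball into itself. Its fixed point has $1/(2N)\le g_n\le2$ for $n<N$, so the curvature ratio is at most $2N\gamma\le CN^{26}$. At this point (15) becomes
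$$\chi(s)=\Gamma\,(s^2-1)s^{2N-2}+2\big(\varphi(s)-s^N\big),\tag{16}$$
where $\Gamma=\gamma\prod_{n<N}(1+g_n)+O(N^4)$. In particular $\Gamma>8$ if $\gamma_0$ is large.

▷ *Step 4: the roots.* If $N$ is even, the roots of (16) are $1$, $-1$ and $0$. Hence $\alpha=1/2$.

Let $N=2m+1$, and let $s\ne1$ satisfy $r=|s|\le1$ and $|1+s|^2\ge3$. Then $r\ge\sqrt3-1$, $\operatorname{Re}x>0$ and $|x|\le6/5$. Moreover,
$$|1-s^2|^2=|1+s|^2\big(2+2r^2-|1+s|^2\big)\le3(2r^2-1)\le3r^4,$$
so $|y|=|1-s^2|^2/(4r^2)\le\frac34r^2$. The full series therefore converges and $x(1-y)^{-1/2}=1$. Bounding its tail,
$$|\varphi(s)-s^N|\le4|x|\,r^N|y|^{m+1}\le4r^{2N-2}|1-s^2|.$$
Since $\Gamma>8$, (16) shows that $\chi(s)\ne0$. All roots of $\chi$ lie in the closed unit disk, so $\alpha<\sqrt3/2$ by (2). ∎

## VI. Examples

### A. The centralized network

Take three agents with scalar quadratic costs whose second derivatives are $0$, $4$ and $5$, and let $\rho=10/\sqrt6$. This is the instance (5) with $d=5-2\sqrt6$. Its rate is $\sqrt6-2\approx0.4495$, the smallest of any scalar instance on a centralized network.

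With four agents, commuting Hessians always give $\alpha\ge1/2$, since the iteration splits into scalar instances. In the plane, however, three rank-one Hessians at mutual angles of $60^\circ$ and one isotropic Hessian, scaled as in Section IV-B, give $\alpha=\sqrt3/2-3/8\approx0.4910$.

In both examples, continuity of the eigenvalues shows that $\alpha<1/2$ persists on an open set of strongly convex quadratic instances.

### B. The ring network

For $N\ge4$, the optimum of [1, Cor. 2] can be written as $(1+\tan(\pi/N))^{-1}$. For $N=3$ this expression is below $1/2$ and cannot be attained, by Theorem 3; the optimum is then $1/2$, reached at $G=I$.

For $N=100$, equal curvatures give at best $\alpha\approx0.9695$, or about $74$ iterations per decimal digit. The instance of Theorem 3-ii) asymptotically needs about $3.3$. Its second derivatives are close to $2\rho/n$ for $n<N$, and agent $N$ is very stiff. The gain is only asymptotic: information still needs about $N/2$ iterations to cross the ring.

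## VII. Conclusion

We have studied the best rates that the distributed ADMM can reach on the two networks solved in [1], with arbitrary Hessians. The centralized value $1/2$ is a limit of the algorithm up to a term $N^{-2+o(1)}$, uniformly in the dimension. The ring value $1-\pi/N$ is not, since finely tuned curvatures bring the rate arbitrarily close to $1/2$. It remains open whether the logarithm in Theorem 2-i) is needed, and what the smallest curvature ratio is that gives a size-independent rate on the ring.

## References

[1] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Linear convergence rate for distributed optimization with the alternating direction method of multipliers," in *Proc. IEEE Conf. Decision and Control*, 2014.

[2] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Trans. Automatic Control*, vol. 61, 2016. arXiv:1312.1085.

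[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, 2011.

[4] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson, "Optimal scaling of the ADMM algorithm for distributed quadratic programming," arXiv:1303.6680.

[5] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[6] G. França and J. Bento, "How is distributed ADMM affected by network topology?," arXiv:1710.00889.

[7] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," arXiv:1502.02009.

[8] P. Giselsson, "Tight linear convergence rate bounds for Douglas-Rachford splitting and ADMM," arXiv:1503.00887.

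[9] C. Castro and S. J. Cox, "Achieving arbitrarily large decay in the damped wave equation," *SIAM J. Control and Optimization*, vol. 39, 2001.

[10] P. Freitas, N. Hefti, and P. Siegl, "The damped wave equation with singular damping," arXiv:2002.03440.

[11] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, 1970.

[12] I. Daubechies, "Orthonormal bases of compactly supported wavelets," *Comm. Pure and Applied Mathematics*, vol. 41, 1988.
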